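# A CONVERSE OF THE BLUM–DEHARDT THEOREM FOR CLASSES WITH A HELLY PROPERTY

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $X_1,X_2,\dots$ be independent with common law $\mu$ on a measurable space $\mathscr X$, and let $\mathscr M$ be a class of measurable functions from $\mathscr X$ to $[0,1]$. The argument of Blum (1955) and DeHardt (1971) shows that

$$(*)\qquad \sup_{f\in\mathscr M}\Big|n^{-1}\sum_{i=1}^n f(X_i)-\int f\,d\mu\Big|\to 0\quad\text{a.s.}$$

follows from the bracketing condition

(B) *For each $\varepsilon>0$, $\mathscr M$ is covered by finitely many brackets $\{f:g\le f\le h\}$, with $g,h$ measurable and $\int(h-g)\,d\mu<\varepsilon$.*

The converse is false in general. DeHardt nevertheless used (B) to seek a necessary and sufficient condition on $\mu$ for the class of monotone functions. This raises the question of which feature of that class makes (B) necessary for a single given $\mu$.

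The answer given here is that monotone interpolation can be tested two points at a time, and that any fixed number of points will do. Suppose that $\mathscr M$ is separable under pointwise convergence. Suppose also that a finite system of inequalities $f(x_i)>b$, $f(y_j)<a$ is solvable in $\mathscr M$ whenever every $k$ of them are. Then $(*)$ and (B) are equivalent for every $\mu$. Theorem 1 proves this under a weaker hypothesis, (H). For these classes $(*)$ therefore extends to all stationary ergodic sequences with marginal $\mu$ (Theorem 2), which is not true of general classes (Adams and Nobel (2013)). Theorem 3 determines exactly which families of set operations force the converse on the separable classes closed under them. Theorem 4 shows that the converse has no approximate form, even when $k=2$.

The closest earlier results require $(*)$ for all measures at once. Adams and Nobel (2012) proved (B) for separable Vapnik–Chervonenkis classes. Van Handel (2013) proved it for separable bounded classes on a standard Borel space that satisfy $(*)$ for every $\mu$. Neither applies to monotone functions or convex sets in the plane, where $(*)$ holds for some measures and fails for others. The first result is a special case of Theorem 1, and the second follows from the same construction. For a fixed $\mu$, Talagrand (1987) characterized $(*)$ by shattering. Ranga Rao (1962), Steele (1978), Elker, Pollard and Stute (1979) and Wright (1981) treated convex sets or lower layers in $\mathbb R^d$ geometrically. I know of no earlier general converse for a fixed $\mu$. Lemma 1 below is van Handel's, and the new step is Lemma 4.

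**1. A condition on $\mathscr M$ under which $(*)$ implies (B).** For a signed measure $\nu$ put $\|\nu\|=\sup_{f\in\mathscr M}|\int f\,d\nu|$. If $\mu(E)>0$, let $\mu_E$ be $\mu$ conditioned on $E$. For $w=(w_1,\dots,w_r)$ let $P_w=r^{-1}\sum_l\delta_{w_l}$. Sets are identified with their indicators. The class $\mathscr M$ is *separable* if it has a countable subclass $\mathscr M_0$ that is dense in the topology of pointwise convergence.

*Levels* are numbers $0<a<b<1$. A finite set $S$ is *separated from* a finite set $T$ at levels $(a,b)$ if some $f\in\mathscr M$ has $f>b$ on $S$ and $f<a$ on $T$. The class has *Helly number at most $k$* if, at all levels, $S$ is separated from $T$ whenever $S'$ is separated from $T'$ for all $S'\subset S$ and $T'\subset T$ with $|S'|+|T'|\le k$. For classes of sets this is the finite-sample form of the dual Helly number of Kane et al. (2019) and Bousquet et al. (2020).

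The following hypothesis is weaker, since it asks only for separation in the mean.

(H) *For each pair of levels there are $k\ge1$ and $\delta>0$ with the following property. Let $p,q$ be probability measures with finite supports $S,T$. If every set of at most $k$ points of $S$ is separated from $T$, or if $S$ is separated from every set of at most $k$ points of $T$, then $\|p-q\|\ge\delta$.*

Conditions $(*)$, (B) and (H) are unchanged when $\mathscr M$ is replaced by $1-\mathscr M$.

Call a class *weakly dense* over $K$ at levels $(a,b)$ if $\mu(K)>0$ and, for any finitely many sets $B_i\subset K$ of positive measure, it contains an $f$ with

$$\mu(B_i\cap[f<a])>0\quad\text{and}\quad\mu(B_i\cap[f>b])>0\qquad\text{for all } i.$$

LEMMA 1. *If $\mathscr M$ is countable and* (B) *fails, then $\mathscr M$ is weakly dense over some set at some levels.*

This is Proposition 2.4 of van Handel (2013), in the numbering of the arXiv version. It holds on any measurable space.

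LEMMA 2. *Let $\mathscr M$ be countable and satisfy $(*)$. Then $(*)$ holds for $\mu_E$ whenever $\mu(E)>0$, and $\mathscr M$ is totally bounded in $L^1(\mu)$.*

PROOF. Van der Vaart and Wellner (2000) showed that if $\mathscr F_1,\dots,\mathscr F_m$ satisfy $(*)$ and $\phi$ is continuous, then the class of functions $\phi(f_1,\dots,f_m)$, $f_i\in\mathscr F_i$, satisfies $(*)$, provided that it has an integrable envelope. Thus $\{fI_E:f\in\mathscr M\}$ satisfies $(*)$. The $X_i$ that fall in $E$ form an independent sequence with law $\mu_E$, and the first assertion follows.

The class $\{|f-g|:f,g\in\mathscr M\}$ also satisfies $(*)$. So for each $\varepsilon>0$ there is a $w$ such that the $L^1(P_w)$ and $L^1(\mu)$ distances on $\mathscr M$ differ by less than $\varepsilon$. Since $\mathscr M$ is totally bounded in $L^1(P_w)$, the second assertion follows.

LEMMA 3. *Let $\mathscr M$ be countable and satisfy $(*)$ but not* (B). *After replacing $\mathscr M$ by $1-\mathscr M$ if necessary, there are levels $(a,b)$ and a set $K$ of positive measure with the following property. For any $\eta>0$ and any finitely many sets $B_i\subset K$ of positive measure, some $f\in\mathscr M$ satisfies*

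$$(1)\qquad \mu(B_i\cap[f>b])>0\ \text{ for all } i,\qquad \mu(K\cap[f\ge a])<\eta.$$

PROOF. By Lemma 1, $\mathscr M$ is weakly dense over some $K_0$ at some levels $(a_0,b_0)$. In this proof weak density refers to that set and those levels.

If a finite union of classes is weakly dense, then so is one of the classes. Otherwise each class would fail on some finite list of sets $B_i$, and the union would fail on the combined list.

By Lemma 2 the closure of $\mathscr M$ in $L^1(\mu)$ is compact. It therefore contains a function $c$ such that

$$\mathscr M_\rho=\Big\{f\in\mathscr M:\int|f-c|\,d\mu<\rho\Big\}$$

is weakly dense for every $\rho>0$. If it did not, finitely many balls would cover $\mathscr M$, each meeting it in a class that is not weakly dense.

Put $m=(a_0+b_0)/2$. Passing to $1-\mathscr M$, $1-c$ and the levels $(1-b_0,1-a_0)$ if necessary, we may suppose that $K=K_0\cap[c\le m]$ has positive measure. Take $b=b_0$ and $a=(m+b)/2$. Every $f\in\mathscr M_\rho$ has $\mu(K\cap[f\ge a])<\rho/(a-m)$. Weak density of $\mathscr M_\rho$, with $\rho=\eta(a-m)$, now gives (1).

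Fix $\mathscr M,K,a,b$ as in Lemma 3. A *list* is a finite sequence $\mathbf E=(E_1,\dots,E_N)$ of subsets of $K$ of positive measure, not necessarily disjoint. Put

$$\mu_{\mathbf E}=N^{-1}\sum_{i=1}^N\mu_{E_i}.$$

The list is *$j$-covered* by a finite class $\mathscr H\subset\mathscr M$ if, for every nonempty set $J$ of at most $j$ indices, some $h\in\mathscr H$ exceeds $b$ throughout $\bigcup_{i\in J}E_i$. Every list is $0$-covered by the empty class.

The next lemma raises $j$ by one while hardly moving $\mu_{\mathbf E}$. The idea is that an event of positive probability concerning a sample from $E_i$ survives a restriction of one sample point to a suitable set, however small that set is.

LEMMA 4. *Let $\mathbf E$ be $j$-covered by $\mathscr H$, and let $\varepsilon>0$. There are a list $\mathbf E'=(E_{il}:i\le N,\ l\le r)$, with $E_{il}\subset E_i$, and a finite class $\mathscr H'\subset\mathscr M$ such that $\mathbf E'$ is $(j+1)$-covered by $\mathscr H\cup\mathscr H'$ and*

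$$\|\mu_{\mathbf E'}-\mu_{\mathbf E}\|\le2\varepsilon,\qquad \sum_{h\in\mathscr H'}\mu(K\cap[h\ge a])<\varepsilon.$$

PROOF. We may assume $\varepsilon<1$. By Lemma 2 there is an $r\ge2$ such that each of the sets

$$W_i=\{w\in E_i^{\,r}:\|P_w-\mu_{E_i}\|<\varepsilon\}$$

has positive $\mu^r$-measure. These sets are measurable because $\mathscr M$ is countable.

Call a set of $j+1$ pairs $(i,l)$ a *transversal* if its values of $i$ are distinct. Let $t$ be the number of transversals. Start with $D_{il}=E_i$. We treat the transversals one at a time, shrinking the sets $D_{il}$ so that

$$(2)\qquad V_i=W_i\cap\prod_{l=1}^rD_{il}\quad\text{has positive measure for every } i.$$

Let $\tau$ be the next transversal. For $(i,l)\in\tau$, let $B_{il}$ be the set of $x$ for which the section of $V_i$ at $w_l=x$ has positive $\mu^{r-1}$-measure. Then $B_{il}\subset D_{il}\subset K$, and $\mu(B_{il})>0$ by Fubini's theorem. Choose $h_\tau\in\mathscr M$ satisfying (1) for these $j+1$ sets, with $\eta=\varepsilon/t$. For each $(i,l)\in\tau$, replace $D_{il}$ by $D_{il}\cap[h_\tau>b]$.

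Since $\tau$ is a transversal, each $V_i$ has been restricted in at most one coordinate. The new measure of a restricted $V_i$ is the integral of a strictly positive function over $B_{il}\cap[h_\tau>b]$, a set of positive measure. Hence (2) persists.

When all transversals have been treated, let $\mathscr H'$ consist of the functions $h_\tau$. It satisfies the second inequality of the lemma.

A measurable set in a product space can be approximated in measure by finite disjoint unions of rectangles. By (2) there are therefore sets $E_{il}\subset D_{il}$ of positive measure such that $W_i$ has probability greater than $1-\varepsilon$ under $\prod_l\mu_{E_{il}}$. Under this product measure the mean of $P_w$ is $r^{-1}\sum_l\mu_{E_{il}}$. Also $\|P_w-\mu_{E_i}\|$ is less than $\varepsilon$ on $W_i$ and at most $1$ elsewhere. Consequently

$$\Big\|r^{-1}\sum_l\mu_{E_{il}}-\mu_{E_i}\Big\|\le2\varepsilon.$$

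Averaging over $i$ gives the first inequality.

Finally, consider a nonempty set of at most $j+1$ pairs $(i,l)$. If it involves at most $j$ values of $i$, a member of $\mathscr H$ exceeds $b$ on all the corresponding $E_{il}$, because $E_{il}\subset E_i$. Otherwise it is a transversal $\tau$, and $h_\tau$ does so. This proves the lemma.

THEOREM 1. *If $\mathscr M$ is separable and satisfies* (H), *then for every $\mu$ the conditions $(*)$ and* (B) *are equivalent.*

PROOF. That (B) implies $(*)$ is the Blum–DeHardt theorem.

For the converse, note that $(*)$ passes to $\mathscr M_0$. So does (H), since separation is an open condition on finitely many values of $f$, and $\|p-q\|$ is the same for the two classes when $p,q$ have finite support. Condition (B) passes back from $\mathscr M_0$ to $\mathscr M$, since a finite union of brackets is pointwise closed. We may thus take $\mathscr M$ countable.

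Suppose that $(*)$ holds and (B) fails. Take $K,a,b$ from Lemma 3, and take $k,\delta$ from (H) at these levels. Let $0<\varepsilon<\mu(K)/k$. Starting from the list $(K)$, apply Lemma 4 $k$ times. The result is a list $\mathbf E=(E_1,\dots,E_N)$, $k$-covered by a finite class $\mathscr H$, such that

$$\|\mu_{\mathbf E}-\mu_K\|\le2k\varepsilon,\qquad\mu(K\setminus L)<k\varepsilon,\qquad\text{where } L=K\cap\bigcap_{h\in\mathscr H}[h<a].$$

In particular $\mu(L)>0$ and $\|\mu_L-\mu_K\|\le k\varepsilon/\mu(K)$.

By Lemma 2 there are finitely supported probability measures $p_i$ on $E_i$ and $q$ on $L$ with $\|p_i-\mu_{E_i}\|<\varepsilon$ and $\|q-\mu_L\|<\varepsilon$. Put $p=N^{-1}\sum_ip_i$. Any $k$ or fewer points of the support of $p$ lie in the union of at most $k$ of the $E_i$. A member of $\mathscr H$ therefore separates them from the support of $q$. By (H),

$$\delta\le\|p-q\|\le\big(2k+2+k/\mu(K)\big)\varepsilon.$$

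This is false for small $\varepsilon$, and the theorem is proved.

Van Handel's theorem is obtained by applying Lemma 4 infinitely often. Let $\mathscr X$ be standard Borel, and suppose that a countable class satisfies $(*)$ for every measure but fails (B) for $\mu$. Give $\mathscr X$ a Polish topology, with the same Borel sets, in which the members of the class are continuous. At step $j$ use $\varepsilon2^{-j}$ in Lemma 4, and then shrink the new sets to compact ones at a further cost of $\varepsilon2^{-j}$ in norm. A weak limit point $p$ of the measures $\mu_{\mathbf E}$ satisfies $\|p-\mu_K\|\le3\varepsilon$, and is carried by the union of each list. Define $L$ from all the functions used, so that $\mu(K\setminus L)<\varepsilon$. Almost every finite sample $w$ from $p$ then has $\|P_w-\mu_L\|\ge b-a$. For small $\varepsilon$ this contradicts $(*)$ for $p$.

Condition (H) is not necessary for the equivalence. On a countable space every class satisfies (B). Yet if the space consists of disjoint blocks of sizes $n^2$, the class of sets having at most $n$ points, all in the $n$th block for some $n$, violates (H), as uniform measures on two large blocks show.

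**2. Necessary and sufficient conditions for $(*)$ on classes of finite Helly number.** Lemmas 5 and 6 supply classes to which Theorem 1 applies.

LEMMA 5. *Condition* (H) *holds in each of the following cases:*

(a) *$\mathscr M$ has finite Helly number;*

(b) *$\mathscr M$ has finite fat-shattering dimension at every scale, as does a Vapnik–Chervonenkis class of sets;*

(c) *$\mathscr M$ is a class of sets that contains $\mathscr X$ and is closed under symmetric difference.*

PROOF. (a) Let $k$ be the Helly number. Either alternative in (H) implies that $S$ is separated from $T$, so $\delta=b-a$ serves.

(b) Put $\delta=(b-a)/2$. By Alon et al. (1997) the law of large numbers holds uniformly over such a class and over all finitely supported measures. Hence there is a $k$ such that every finitely supported $p$ admits a $k$-tuple $w$ from its support with $\|P_w-p\|\le\delta$. A function separating $w$ from $T$ has $\int f\,dp\ge b-\delta$ and $\int f\,dq\le a$. The other alternative is symmetric.

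(c) Take $k=1$, and suppose that each point of $S$ is separated from $T$. The members of $\mathscr M$ that miss $T$ form a group. Their traces on $S$ form a finite group, and each point of $S$ lies in exactly half of these traces. So one of these members has $p$-measure at least $\frac12$ and $q$-measure $0$. Complementation gives the other alternative.

For a class $\mathscr C$ of sets, the *hull* of $S$ is the intersection of the members containing $S$. The class has *Carathéodory number at most $m$* if the hull of each finite set is the union of the hulls of its subsets of at most $m$ points.

LEMMA 6. (a) *A class closed under the pointwise median of three functions, and in particular a lattice, has Helly number at most $2$.*

(b) *A class of sets that contains $\mathscr X$, is closed under finite intersections and has Carathéodory number at most $m$ has Helly number at most $m+1$.*

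PROOF. (a) This is the argument of Baker and Pixley (1975), by induction on the number of inequalities. Given three or more, omit each of three in turn and solve the remaining ones. Every inequality is satisfied by at least two of the three solutions, and hence by their median.

(b) Here $S$ is separated from $T$ exactly when its hull misses $T$. If the hull contains a point of $T$, so does the hull of at most $m$ points of $S$.

THEOREM 2. *Let $\mathscr M$ be separable with Helly number at most $k$. For every $\mu$ the following are equivalent:*

(i) *$(*)$ holds;*

(ii) (B) *holds;*

(iii) *the convergence in $(*)$ holds for every stationary ergodic sequence with marginal $\mu$;*

(iv) *there are no levels and no set $K$ of positive measure such that $\{x_1,\dots,x_k\}$ is separated from $\{y_1,\dots,y_k\}$ for $\mu^{2k}$-almost every $(x,y)\in K^k\times K^k$.*

PROOF. Theorem 1 and Lemma 5 give the equivalence of (i) and (ii). The Blum–DeHardt argument, with the ergodic theorem in place of the strong law, shows that (ii) implies (iii). Clearly (iii) implies (i).

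Since (B) and separation are the same for $\mathscr M$ and $\mathscr M_0$, we may now take $\mathscr M$ countable. Talagrand (1987) proved that such a class fails $(*)$ if and only if there are levels and a set $K$ of positive measure such that, for every $n$, the set $\{x_1,\dots,x_n\}$ is separated from $\{y_1,\dots,y_n\}$ for almost every $(x,y)\in K^n\times K^n$. When the Helly number is at most $k$, the case $n=k$ implies all the others. Thus (i) and (iv) are equivalent.

The equivalence of (i)–(iii) extends to unbounded separable classes with an integrable envelope $F$, if the Helly number is defined with all real levels. Truncation at $\pm M$ preserves separability, separation at levels in $(-M,M)$, and, by the result quoted in Lemma 2, $(*)$. Brackets for the truncated class become brackets for $\mathscr M$ when widened on each side by $FI_{[F>M]}$.

COROLLARY 1. *Let $\mathscr C$ be a separable class of sets as in Lemma* 6(b). *Then* (i)–(iii) *hold if and only if there is no set $K$ of positive measure such that $y$ lies outside the hull of $\{x_1,\dots,x_m\}$ for almost every $(x_1,\dots,x_m,y)\in K^{m+1}$.*

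This is condition (iv), by the proof of Lemma 6(b). For the Borel convex sets in $\mathbb R^d$ one has $m=d+1$, and the rational polytopes together with the empty set are dense.

COROLLARY 2. *Let $u_1,u_2,\dots$ be measurable real functions on $\mathscr X$, and write $x\preceq y$ if $u_n(x)\le u_n(y)$ for all $n$. Let $\mathscr M$ consist of all measurable $\preceq$-nondecreasing functions into $[0,1]$. Then* (i)–(iii) *hold if and only if there is no set $K$ of positive measure in which $\mu^2$-almost every pair is incomparable.*

PROOF. The class is a lattice. The finite maxima of functions $sI_{[u_1>t_1,\dots,u_n>t_n]}$, with $s\in[0,1]$ and the $t_i$ rational, form a countable dense subclass. A set $S$ is separated from $T$ exactly when no $x\in S$ and $y\in T$ have $x\preceq y$. The assertion now follows from Theorem 2.

For $\mathbb R^d$ the criteria in these corollaries may be compared with those in the papers cited in the Introduction. DeHardt's Theorem 2 states a different criterion for monotone functions: the nonatomic part of $\mu$ should vanish on every strictly monotone graph. For $d\ge3$ that condition is not sufficient. Let $\mu$ be uniform on

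$$\{(s,1-s,z):0\le s,z\le1\}\subset\mathbb R^3,$$

with further coordinates, if any, set equal to zero. A strictly monotone graph of any orientation meets each line parallel to the third axis at most once, and so has measure zero. But almost every pair is incomparable, so $(*)$ fails. No priority is claimed for this observation.

**3. Classes of sets closed under given operations.** A Boolean function $\{0,1\}^m\to\{0,1\}$ acts on sets through their indicators. Three families of Boolean functions are exceptional:

- $\Omega_\wedge$, the constants and the conjunctions of variables;
- $\Omega_\vee$, the constants and the disjunctions of variables;
- $\Omega_1$, the functions depending on at most one variable.

The counterexamples use independent events, a standard source of examples in this subject (see Durst and Dudley (1981)). Let $\lambda$ be the product measure on $\{0,1\}^{\mathbb N}$ under which $A_n=[x_n=1]$ has measure $1/n$. For $N\ge1$ put $G_N=\bigcup_{n>N}A_n\times A_n$.

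LEMMA 7. *Under $\lambda$, the upper limit of the supremum in $(*)$, taken over the measurable sets $C$ with $C\times C\subset G_N$, is at most $N^{-1/2}$ almost surely. Every finite family of brackets covering $\{A_n:n>N\}$ includes one of size at least $1$.*

PROOF. We have $\lambda^2(G_N)\le\sum_{n>N}n^{-2}\le1/N$. For any such $C$, and $w=(X_1,\dots,X_n)$,

$$\lambda(C)^2\le\lambda^2(G_N),\qquad P_w(C)^2\le(P_w\times P_w)(G_N).$$

The last quantity tends to $\lambda^2(G_N)$ almost surely, by the strong law for $U$-statistics. This proves the first assertion.

Among finitely many brackets, one bracket $[g,h]$ contains $A_n$ for all $n$ in a set $J$ with $\sum_{n\in J}1/n=\infty$. The Borel–Cantelli lemma gives $h\ge1$ almost everywhere. Since $\lambda(A_n)\to0$, we also have $g\le0$ almost everywhere.

THEOREM 3. *Let $\Omega$ be a family of Boolean functions. Then $(*)$ implies* (B) *for every probability space and every separable class of sets closed under $\Omega$ if and only if $\Omega$ is contained in none of $\Omega_\wedge$, $\Omega_\vee$, $\Omega_1$.*

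PROOF. *Necessity.* Let $\mathscr C$ consist of the empty set and the finite intersections of the $A_n$. It contains the whole space, up to adjoining that one set, and is closed under $\Omega_\wedge$. For each $N$, all but finitely many of its members satisfy $C\times C\subset G_N$. By Lemma 7, $\mathscr C$ satisfies $(*)$ but not (B). The same is true of the class of complements, which is closed under $\Omega_\vee$, and of the union of the two classes, which is closed under $\Omega_1$.

*Sufficiency.* Let $\mathscr C$ be separable, be closed under $\Omega$ and satisfy $(*)$. The closure under $\Omega$ of a countable dense subclass is countable, so we may take $\mathscr C$ countable.

Let $Y_0$ be the set of points belonging to all members of $\mathscr C$ or to none. The rest of the space is the union of the sets $C\setminus D$ with $C,D\in\mathscr C$. Partition it into measurable sets $Y_1,Y_2,\dots$, each contained in one of these differences. For $n\ge1$, the trace of $\mathscr C$ on $Y_n$ contains $\emptyset$ and $Y_n$. It is therefore closed under the clone generated by $\Omega$ and the two constants.

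By the classification of Post (1941), a clone that contains both constants and lies in none of the three exceptional families consists of the monotone functions, the affine functions, or all functions. So the trace is a lattice or is closed under symmetric difference. In either case it satisfies (H), by Lemmas 5 and 6. If $\mu(Y_n)>0$, Lemma 2 and Theorem 1 show that the trace satisfies (B) for $\mu_{Y_n}$.

On $Y_0$ all members of $\mathscr C$ have the same trace. Given $\varepsilon>0$, select finitely many $Y_n$ of positive measure that, together with $Y_0$, cover all but $\varepsilon$ of the mass. Combine finite covers by $\varepsilon$-brackets on these sets with the bracket $[0,1]$ on the remainder. This yields finitely many brackets of size at most $2\varepsilon$ that cover $\mathscr C$.

Thus closure under any one of majority, difference and symmetric difference forces the converse. So does closure under union and intersection together, although neither suffices alone.

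The proof of Theorem 1 uses $(*)$ on sets of arbitrarily small measure. The last theorem shows that a small limiting discrepancy would not be enough.

THEOREM 4. *For every $\varepsilon>0$ there are a probability measure and a countable class of sets, of Helly number at most $2$, such that the upper limit of the supremum in $(*)$ is at most $\varepsilon$ almost surely, while the class has no finite cover by brackets of size less than $1$.*

PROOF. Take $\lambda$, an integer $N\ge\varepsilon^{-2}$, and the class of clopen sets $C$ with $C\times C\subset G_N$. This class is countable and contains $A_n$ for $n>N$. The two assertions about discrepancy and brackets follow from Lemma 7.

If a finite set $S$ is separated from a finite set $T$, then $S\cap T=\emptyset$ and $S\times S\subset G_N$. Conversely, when these conditions hold, the union of sufficiently long cylinders about the points of $S$ belongs to the class and misses $T$. Both conditions involve two points at a time, so the Helly number is at most $2$.
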